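# The Price of Hierarchy for Hub Labelings in Planar Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much larger hierarchical hub labelings can be than general ones in undirected planar graphs with positive edge lengths. We construct $n$-vertex planar graphs of maximum degree four, with unique shortest paths, in which $O(n^{1/4})$ hubs per vertex suffice but every vertex ordering yields average label size $\Omega(\sqrt n)$. A second planar family, of unbounded degree, has constant average label size in general and $\Omega(n^{1/3})$ under every ordering. Both examples are optimal up to constant factors. The worst-case ratio in planar graphs is therefore $\Theta(n^{1/4})$ for the maximum label size and $\Theta(n^{1/3})$ for the average.

## 1 Introduction

A hub labeling [7, 8] stores a set of hubs with each vertex, so that any two vertices share a hub on a shortest path between them. The average label size determines the space, and the maximum label size bounds the query time. Abraham et al. [1] showed that each vertex ordering defines a unique minimal *hierarchical* labeling, and gave practical heuristics for choosing the ordering. Their preliminary experiments suggested that the restriction to hierarchies costs little on road networks and much more on small-world graphs. They asked how the two kinds of labelings are related.

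For unrestricted graphs, the restriction is known to be expensive. Goldberg et al. [10] proved that the optimal hierarchical and general labelings of the $d$-dimensional hypercube have total sizes $3^d$ and $(2.5+o(1))^d$, and asked for which networks hierarchies work well. Babenko et al. [4] raised the gap to $\Omega(\sqrt n)$ and proved an upper bound of $O(\sqrt n\log n)$. Both examples are far from planar. On trees there is no gap at all [3].

Planar graphs, a common idealization of road networks, lie between these extremes. Separators give them hierarchical labels of size $O(\sqrt n)$ [8]. This is tight for suitably weighted grids [8, 13], but those lower bounds also hold for general labelings, so they give no separation. Other related work separates hierarchical labelings from contraction hierarchies [5], gives exact and approximation algorithms for hierarchical labelings [6], and constructs $\tilde O(n^{1/3})$-bit labels with an unrestricted decoder for unweighted planar graphs [2]. We know of no earlier polynomial separation of hierarchical from general hub labelings in planar graphs.

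We find the worst case for weighted undirected planar graphs, up to constant factors. Our main result is a planar network of maximum degree four in which every label can have size $O(n^{1/4})$, while every hierarchical labeling has average size $\Omega(\sqrt n)$. Its shortest paths are unique and its lengths are polynomially bounded integers. On this network, no improvement of the orderings of [1] can gain more than a constant factor over a separator ordering that ignores the lengths. The algorithm of Cohen et al. [7], in contrast, finds labels of average size $O(n^{1/4}\log n)$. The gap remains quadratic in the label size for unweighted planar graphs, although there the number of vertices is a larger polynomial.

If a few labels and degrees may be large, a simpler example gives a ratio of $\Omega(n^{1/3})$ between the optimal average sizes. We match both examples by turning an arbitrary labeling into an ordering. Maximum size $M$ can be made hierarchical with maximum size $M^2$. In planar graphs, average size $L_a$ can be made hierarchical with average size $O(n^{1/3}L_a^{2/3})$.

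Section 2 collects definitions and tools. Section 3 builds the main network and its labels, and Section 4 proves the lower bound for all orderings. Section 5 gives the second example, Section 6 proves the upper bounds, and Section 7 lists open questions.

## 2 Preliminaries

Graphs are connected and undirected, with positive edge lengths. We write $[k]=\{1,\dots,k\}$, and $I(s,t)$ for the set of vertices on shortest $s$–$t$ paths. A *hub labeling* assigns a set $L(v)$ to each vertex so that $L(s)\cap L(t)\cap I(s,t)\ne\emptyset$ for all $s,t$, including $s=t$. It is *hierarchical* if it respects some total order, meaning that no hub of $v$ is ranked below $v$.

Let $L_a(G)$ and $M(G)$ be the smallest possible average and maximum label size of $G$. Let $L_a^H(G)$ and $M^H(G)$ be the same minima over hierarchical labelings.

Given an order, let $C(s)$ consist of all $v$ such that $v$ is the highest vertex of $I(s,v)$. These sets form the *canonical labeling*. It is a hub labeling, and it is contained in every hub labeling that respects the order ([1, Theorem 1], and [4, Theorem 2.2] when there are ties).

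**Separators.** Recursive use of planar separators [11] assigns to each vertex of an $n$-vertex planar graph a *separator label* of $O(\sqrt n)$ vertices, namely the separators of all pieces containing it. Every $s$–$t$ path contains a vertex common to the separator labels of $s$ and $t$. Ranking each separator above the pieces it separates gives $M^H(G)=O(\sqrt n)$.

We also use the following fact, from the proof of Lemma 2 in [11]. Every rooted spanning tree of a planar graph has two paths from the root whose removal from the graph leaves components of at most $2n/3$ vertices.

**Ties.** Suppose that a multigraph has $n$ vertices and $m$ edges, and that each pair of vertices has a nonempty family of candidate paths. There are edge weights in $[2mn^2]$ under which every family has a unique lightest member. Indeed, by the isolation lemma [12], random weights fail for a given family with probability at most $1/(2n^2)$.

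**Crossbars.** Both examples use a weighted grid with L-shaped shortest paths, a familiar device in planar lower bounds (cf. [8, 13]). The *crossbar* is the grid on $[k]\times[k]$ in which each edge $\{(p,q),(p,q+1)\}$ of *row* $p$ has length $k+1-p$, and each *column* edge has length $k^2$. Its *ports* are the vertices $(p,1)$ and $(1,q)$.

**Lemma 1.** *For $p\ge p'$, the unique shortest path from $(p,q)$ to $(p',q')$ in the crossbar follows row $p$ and then column $q'$.*

*Proof.* This path has $p-p'$ column edges, and its row edges have total length less than $k^2$. A shortest path therefore has exactly $p-p'$ column edges and stays in rows $p',\dots,p$. It needs at least $|q-q'|$ row edges, and row $p$ is strictly the cheapest of these rows. □

## 3 A Planar Network with Small Labels

The network is a planar version of a cyclic butterfly. Five groups of $k$ crossbars lie around a common center, and any two crossbars in consecutive groups are joined by their own highway. Each vertex needs hubs on only $O(k)$ of the $5k^2$ highways. Planarity forces the highways to cross $\Theta(k^4)$ times. We must ensure that the crossings have small labels themselves and do not provide cheap hubs for a hierarchy.

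**The Map.** We first define a coarse graph $\Gamma$, whose vertices we call *nodes*. Subscripts are taken modulo 5. For each $i$ and all $a,b\in[k]$, there are a *crossbar node* $X_i(a)$ and a *block* $B_i(a,b)$. The edges of $\Gamma$ are those of the $5k$ *streets*, where street $S_i(a)$ is the path
$$B_{i-1}(k,a),\ \dots,\ B_{i-1}(1,a),\ X_i(a),\ B_i(a,1),\ \dots,\ B_i(a,k).$$
We call $a$ the *index* of this street. The crossbar node splits the street into two *arms*. The *position* of a node on a street is its distance from the crossbar node along the street, and *inward* means toward smaller positions.

Thus $B_i(a,b)$ is the crossing of $S_i(a)$ and $S_{i+1}(b)$. It has position $b$ on the former and $a$ on the latter. The blocks $B_i(\cdot,\cdot)$ form a $k\times k$ grid, the *quadrant* $Q_i$.

**The Graph.** To obtain $G_k$, replace each block $B_i(a,b)$ by a grid with vertices $(p,q)$, where $b\le p\le k$ and $a\le q\le k$. In this grid:

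- *lane $p$* of $S_i(a)$ is the path from its *inner end* $(p,a)$ to its *outer end* $(p,k)$;
- *lane $q$* of $S_{i+1}(b)$ is the path from its inner end $(b,q)$ to its outer end $(k,q)$.

A block at position $x$ of a street thus contains lanes $x,\dots,k$ of that street. Every vertex of a block lies on one lane of each of its two streets. Every edge of a block runs along a lane of one street and is a *lane change* for the other. We call $(b,a)$ the *inner corner* of $B_i(a,b)$.

Replace each crossbar node by a crossbar. Its port $(p,1)$ serves as the outer end of lane $p$ for one arm, and $(1,p)$ does so for the other arm. Finally, for each arm and all $1\le x\le p\le k$, add a *link* from the outer end of lane $p$ at position $x-1$ to the inner end of lane $p$ at position $x$.

The graph has maximum degree four, and it has
$$n=5\bigl(k(k+1)/2\bigr)^2+5k^3=\Theta(k^4)$$
vertices. To see that it is planar, draw vertex $(p,q)$ of $B_i(a,b)$ at $(a+\varepsilon p,\ b+\varepsilon q)$ in a quarter-plane, with $0<\varepsilon<1/k$. The edges become noncrossing axis-parallel segments, and the lanes of each street reach an axis in increasing order of distance from the origin. Glue the five quarter-planes cyclically along their axes and put the crossbars on the seams. The ports of a crossbar appear on its boundary in the order $(k,1),\dots,(1,1),\dots,(1,k)$, as the drawing requires.

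**The Lengths.** We first use vectors $(\ell_1,\dots,\ell_6)$ as lengths, compared lexicographically. All entries not listed below are zero.

1. Every link has $\ell_1=1$.
2. Every link of $S_i(a)$ has $\ell_2=-a$.
3. Every link on the arm of $S_i(a)$ that runs through $Q_i$ has $\ell_3=-a$.
4. A lane change for a street, in a block at position $x$ of that street, has $\ell_4=x$.
5. Edges outside crossbars have tie-breaking weights $\ell_5$, as in Section 2. They are chosen so that, after each crossbar is contracted to a vertex, shortest paths with respect to $(\ell_1,\dots,\ell_5)$ are unique.
6. For an edge of a crossbar, $\ell_6$ is its length in the crossbar.

All these vectors are lexicographically positive. Take an integer $W=n^{O(1)}$ that exceeds $4n$ times the absolute value of every entry. Then the positive integer lengths $\sum_j \ell_jW^{6-j}$ define the same shortest paths.

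Every path in the contracted graph lifts to $G_k$. Item 5 therefore determines all edges of a shortest path outside crossbars, and Lemma 1 determines the rest. So shortest paths in $G_k$ are unique. For the same reason, *the shortest paths from a vertex outside a crossbar to the vertices of that crossbar all enter it at the same port.*

Every path in $\Gamma$ also lifts to $G_k$. Hence a shortest path of $G_k$ projects to a simple path of $\Gamma$ that is optimal for $(\ell_1,\ell_2,\ell_3)$. We call this projection its *route*. A *turn* is an internal node at which the route changes streets.

**Lemma 2.** *An optimal route between two blocks has at most one turn, and at least one of its two edges at the turn leads inward from the turn. The optimal route from $B_i(a,b)$ to $B_{i+2}(c,d)$ follows $S_{i+1}(b)$ to $B_{i+1}(b,c)$ and then follows $S_{i+2}(c)$.*

*Proof.* Give each node five coordinates: $\xi_j=a$ if the node lies on $S_j(a)$, and $\xi_j=1$ if it lies on no street $S_j(\cdot)$. An edge within a quadrant changes one coordinate by one, and an edge at a crossbar node changes none.

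Let $\delta\in\{0,1,2\}$ be the cyclic distance between the quadrants of the two blocks $u$ and $v$. Every route between them has at least $\|\xi(u)-\xi(v)\|_1+2\delta$ edges, and the routes described below attain this bound. Because of $\ell_1$, an optimal route is thus monotone in every coordinate and passes through exactly $\delta$ crossbar nodes.

Among such routes, $\ell_2$ selects those of maximum *gain*, the sum of the street indices of their edges. At block $(a,b)$ of a quadrant, a step that changes $b$ gains $a$, and a step that changes $a$ gains $b$. For a monotone route from $(a,b)$ to $(a',b')$ within a quadrant, we obtain two facts.

- (i) If both coordinates are nondecreasing, or both are nonincreasing, the gain is $|ab-a'b'|$.
- (ii) If $a\ge a'$ and $b\le b'$, the gain is at most $a(b'-b)+b'(a-a')$. Equality holds only for the route through $(a,b')$.

*Case $\delta=0$.* Up to exchanging the endpoints, (i) or (ii) applies. In case (ii), the only possible turn is at $(a,b')$, and both edges lead inward from it. In case (i), $\ell_3$ forces all steps that change $b$ to occur at the larger value of $a$. There is then at most one turn, and its edge that changes $a$ leads inward.

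*Case $\delta=1$.* Let $u=B_i(a,b)$ and $v=B_{i+1}(b',c)$. The map, $\ell_1$ and $\ell_2$ are invariant under reflection, so assume $b\le b'$. The route passes through some $X_{i+1}(y)$ with $b\le y\le b'$. Its gain is at most
$$\bigl[a(y-b)+y(a-1)\bigr]+2y+\bigl[b'c-y\bigr]=2ay-ab+b'c.$$
The unique optimum has $y=b'$. It goes along $S_i(a)$ to $B_i(a,b')$ and leaves that block inward along $S_{i+1}(b')$, which it follows to $v$.

*Case $\delta=2$.* Let $u=B_i(a,b)$ and $v=B_{i+2}(c,d)$. The route passes through $X_{i+1}(y)$ and $X_{i+2}(z)$ for some $y\le b$ and $z\le c$. Its gain is at most
$$[ab-y]+2y+\bigl[y(z-1)+z(y-1)\bigr]+2z+[cd-z]=ab+cd+2yz.$$
The unique optimum has $y=b$ and $z=c$, and turns at $B_{i+1}(b,c)$. Both edges lead inward from this turn. □

Lane changes are cheaper near the crossbar. This forces shortest paths to keep to their lanes.

**Lemma 3.** *If a shortest path enters a block while moving outward along a street $S$, it makes no lane change for $S$ in that block.*

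*Proof.* Let the block have position $x$ on $S$. The path visits it in one contiguous piece, from the inner end of some lane $p$ of $S$ to a vertex $w$ on some lane $p'$ of $S$. Suppose that this piece contains $j\ge1$ lane changes for $S$. Then $j\ge|p-p'|$.

Modify the path as follows. In the preceding node, move from the outer end of lane $p$ to that of lane $p'$. This costs $(x-1)|p-p'|$ in $\ell_4$, also when $x=1$ and that node is a crossbar. Then take the link of lane $p'$ and follow this lane to $w$.

The values of $\ell_1,\ell_2,\ell_3$ do not change. Inside the block, we use no more edges along lanes of $S$ than before, and these edges all have the same $\ell_4$. So $\ell_4$ decreases by at least $xj-(x-1)|p-p'|>0$, a contradiction. □

**Lemma 4.** $M(G_k)=O(k)$.

*Proof.* The label of a vertex $v$ in a node $N$ contains:

- (a) its separator label within the grid $N$, and all boundary vertices of that grid;
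- (b) for each crossbar other than $N$, the port at which shortest paths from $v$ enter it.

If $N$ is a block, we also add, for each of the two streets through $N$:

- (c) all ports of the street's crossbar and the corners of all its blocks;
- (d) the outer end of $v$'s lane in each block of the same arm that lies inward of $N$.

Each item contributes $O(k)$ hubs. Consider a shortest $u$–$v$ path. If $u$ and $v$ are in the same node, the path stays there and (a) covers it. If they are in different nodes and one is a crossbar, (a) and (b) cover it. So assume that they are in different blocks.

Suppose that the route has no turn. If it passes through a crossbar, (c) covers the path. Otherwise both blocks are on one arm, say with $u$ at the smaller position. By Lemma 3, the path stays on one lane after leaving the block of $u$. It thus leaves that block at the outer end of $v$'s lane, which is in both labels by (a) and (d).

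Suppose that the route has a turn. By Lemma 2 there is only one, and we can orient the path so that it enters the turning block while moving outward along a street $S$. It enters at the inner end of a lane of $S$ and stays on that lane by Lemma 3. It leaves at an end of a lane of the other street. All such ends lie on the first or last lane of $S$ in the block, so the entry vertex is a corner. This corner is in both labels by (c). □

## 4 A Lower Bound for All Orderings

Let $k$ be a multiple of 16, and let $h=k/2$. In this section we consider only the crossbars $X_i(a)$ with $a\le h$.

**Highways and Transfers.** For $a,b\le h$, the *highway* between $X_i(a)$ and $X_{i+1}(b)$ follows lane $b$ of $S_i(a)$ from its port to the inner corner of $B_i(a,b)$. It then follows lane $a$ of $S_{i+1}(b)$ to its port. Each crossbar is an *end* of $h$ highways on each of its two arms, and these $2h$ highways lead to distinct crossbars.

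If $X$ is an end of a highway $H$, the *half* $H_X$ is the part of $H$ from $X$ to its corner, excluding the port and including the corner. A half on lane $b$ traverses $b-1$ blocks, with more than $h$ vertices in each. Halves on the same arm use different lanes and are disjoint. Therefore
$$\text{any } h/2+1 \text{ halves on one arm contain at least } \sum_{b=1}^{h/2+1}(b-1)h\ \ge\ h^3/8 \text{ vertices.}\tag{1}$$

A *transfer* at $X$ is a pair $\{H,H'\}$ of highways on opposite arms of $X$. Its path $T(H,H')$ consists of $H_X$, the shortest path between the two ports, and $H'_X$. By Lemma 1, this path is the union of two *legs*. The leg of $H$ consists of $H_X$ and a part of the row or column of $X$ that starts at the port of $H$, and likewise for $H'$.

A block vertex lies on two lanes, and a crossbar vertex lies on one row and one column. Hence
$$\text{every vertex lies on legs of at most two pairs } (H,X).\tag{2}$$

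**Lemma 5.** *Let $H'$ be a highway with ends $X$ and $Y$. Let $\{H,H'\}$ be a transfer at $X$, and let $\{H',H''\}$ be a transfer at $Y$. Then $T(H,H')\cup T(H',H'')$ is the shortest path between the corners of $H$ and $H''$.*

*Proof.* The three corners lie in three consecutive quadrants. By Lemma 2, the shortest path has the same route as the stated path. Read each of its four portions on an arm outward from the crossbar. By Lemma 3, each portion stays on one lane.

In the turning block, Lemma 3 applies to both streets. The path thus visits a single vertex there. This vertex is an inner end for both streets, so it is the corner of $H'$. The three corners now determine all four lanes, and Lemma 1 determines the parts inside $X$ and $Y$. □

**Processing an Order.** Fix any order and process the vertices one at a time, from highest to lowest. We record three kinds of events.

- A transfer is *hit* when the highest vertex of its path, its *top*, is processed.
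- A highway *fails* at the first time when, at one of its ends, at least $h/2$ of its $h$ transfers have been hit.
- A crossbar *fails* at the first time when at least $h/4$ of its highways have failed.

Every highway and crossbar eventually fails, and several events may happen at once. A transfer is *good* if neither of its highways fails strictly before it is hit. We show that there are many good transfers and that each is expensive.

**Lemma 6.** *There are at least $h^3/512$ good transfers.*

*Proof.* Let $F$ be the first $h/8$ crossbars to fail, with ties broken arbitrarily. When $X\in F$ fails, at least $h/4$ of its highways have failed. At least $h/8$ of them lead to crossbars outside $F$, which fail no earlier than $X$. Summing over $F$, we find $h^2/64$ distinct highways, each of which fails no later than either of its ends.

Let $H$ be one of them, failing at time $t$. At some end $Z$ of $H$, at least $h/2$ transfers containing $H$ are hit by time $t$. Since $Z$ does not fail before $t$, fewer than $h/4$ of its highways fail before $t$. So at least $h/4$ of these transfers are good. Each transfer is counted for at most two highways, which gives at least $(h^2/64)(h/4)/2$ good transfers. □

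**Lemma 7.** *If there are $g$ good transfers, the canonical labeling has total size at least $gh^3/32$.*

*Proof.* Consider a good transfer $\{H,H'\}$ at $X$ with top $w$. Name its highways so that $w$ lies on the leg of $H$, and let $Y$ be the other end of $H'$.

The highway $H'$ has not failed before $w$ is processed. Thus at least $h/2+1$ transfers $\{H',H''\}$ at $Y$ have no vertex ranked above $w$ on their paths. Take one of them and any vertex $s\in H''_Y$. By Lemma 5, the unique shortest $s$–$w$ path lies in $T(H,H')\cup T(H',H'')$. Its highest vertex is $w$, so $w\in C(s)$. By (1), the transfer $\{H,H'\}$ produces at least $h^3/8$ such pairs $(s,w)$.

A pair $(s,w)$ is produced by at most four transfers. Indeed, by (2), $w$ leaves at most two choices for $(H,X)$, and $s$ leaves at most two choices for $Y$. The crossbars $X$ and $Y$ then determine $H'$. □

Every hierarchical labeling of $G_k$ therefore has total size at least $h^6/2^{14}=k^6/2^{20}$. Together with Lemma 4 and $n=\Theta(k^4)$, this proves our main result.

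**Theorem 1.** *For every multiple $k$ of 16, $G_k$ is a planar graph with $n=\Theta(k^4)$ vertices, maximum degree four, polynomially bounded integer lengths and unique shortest paths. It satisfies*
$$M(G_k)=O(n^{1/4})\qquad\text{and}\qquad L_a^H(G_k)=\Omega(\sqrt n).$$

The quadratic gap also holds without edge lengths, at the cost of more vertices.

**Corollary 1.** *For every multiple $k$ of 16, there is an unweighted planar graph $G$ with $k^{O(1)}$ vertices and maximum degree four such that $M(G)=O(k)$ and $L_a^H(G)=\Omega(k^2)$.*

*Proof.* Replace each edge of $G_k$ by a path of unit edges of the same total length. Give a new vertex on the edge $uv$ the hubs $L(u)\cup L(v)$, together with $O(\log k)$ hubs from recursive bisection of its path. A shortest path either stays inside one subdivided edge or passes through an original vertex next to each of its ends. In both cases it is covered.

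There are $\Theta(k^3)$ links, each of length $\Theta(W^5)$, and all other edges have total length $O(W^4)$. So $G$ has $N=\Theta(k^3W^5)$ vertices. A half on lane $b$ contains $b$ links, so the bound in (1) becomes $\Omega(k^2W^5)=\Omega(N/k)$. Statement (2) still holds, and the paths of Lemma 5 and their subpaths remain unique shortest paths. The proofs of Lemmas 6 and 7 now give total size $\Omega(k^3\cdot N/k)$. □

## 5 Constant Average Label Size

Our second example adapts that of Babenko et al. [4], who attach many leaves to the vertices of a clique and join all leaves to one extra vertex. We replace the clique by a crossbar.

Call the ports $s_p=(p,1)$ and $t_q=(1,q)$ with $2\le p,q\le k$ *terminals*. Let $D=2k^3$, which exceeds the diameter of the crossbar. Attach $k^2$ new *leaves* to each terminal by edges of length $2D$, and join all leaves to a new vertex $z$ by edges of length $D$. The terminals lie on the outer face, so the graph is planar. It has $n=\Theta(k^3)$ vertices. Break any ties between shortest paths with lower-order weights, as in Section 2.

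**Theorem 2.** *These planar graphs have polynomially bounded integer lengths and unique shortest paths. They satisfy $L_a(G)=O(1)$ and $L_a^H(G)=\Omega(n^{1/3})$.*

*Proof.* Shortest paths between leaves pass through $z$. Those from a leaf to the crossbar pass through the leaf's terminal, and those between crossbar vertices stay in the crossbar. We can therefore use the following labels. A leaf stores itself, its terminal and $z$. The vertex $z$ stores itself and all terminals. A crossbar vertex stores all terminals and its separator label within the crossbar. The total size is $O(k^3)=O(n)$.

Now fix an order. Let $w$ be the highest vertex on the shortest $s_p$–$t_q$ path. By Lemma 1, it lies in row $p$ or column $q$. Assign to $(p,q)$ the pair $(t_q,w)$ if $w$ is in row $p$, and the pair $(s_p,w)$ otherwise. The assigned pair determines $(p,q)$. We thus obtain $(k-1)^2$ distinct pairs $(t,w)$, where $t$ is a terminal and $w$ is highest on the shortest $t$–$w$ path.

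For each such pair and each leaf $x$ of $t$, the highest vertex on the shortest $x$–$w$ path is $w$ or $x$. So $w\in C(x)$ or $x\in C(w)$. These entries are all distinct, and there are $k^2(k-1)^2=\Omega(n^{4/3})$ of them. □

## 6 Orderings from Labels

We now show that neither example can be improved by more than a constant factor.

**Maximum Size.** Here the usual degeneracy ordering suffices, and planarity is not needed.

**Lemma 8.** *Every graph satisfies $M^H(G)\le M(G)^2$.*

*Proof.* Take a labeling $L$ of maximum size $M$ and rank the vertices from the bottom up. If $U$ is the set of unranked vertices, then by averaging some $u\in U$ belongs to the labels of at most $M$ vertices of $U$. Give $u$ the lowest free rank.

If $v\in C(s)$, then $I(s,v)$ contains a hub $u\in L(s)\cap L(v)$, and $v$ is ranked at least as high as $u$. For fixed $s$ there are at most $M$ choices of $u$, and for each of them at most $M$ choices of $v$. □

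**Average Size.** We combine three kinds of vertices. Popular hubs of the given labeling come first, which limits the number of labels that any later vertex can enter. A random sample comes next and hits the paths with many edges, as in [15]. The paths with few edges are then handled by a separator made of breadth-first search paths (cf. [14]).

**Theorem 3.** *Given an $n$-vertex planar graph and a hub labeling $L$ of average size $L_a$, a randomized polynomial-time algorithm finds an order whose canonical labeling has expected average size at most $48\,n^{1/3}L_a^{2/3}$.*

*Proof.* We rank the vertices recursively from the top down. A call receives a connected set $U$ whose outside neighbors have already been ranked. The first call receives all vertices. If $v\in U$ and $v\in C(s)$, then $I(s,v)\subseteq U$, because a path that leaves $U$ meets a higher vertex.

Let $\nu=|U|$ and $\Lambda=\sum_{v\in U}|L(v)|\ge\nu$, and set
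$$\Phi=(\nu\Lambda)^{2/3},\qquad \theta=(\nu\Lambda)^{1/3},\qquad \rho=\nu/\Phi\le1.$$
The *cost* of $v$ is the number of vertices $s$ with $v\in C(s)$. We prove by induction on $\nu$ that the expected total cost of $U$ is at most $48\Phi$.

First, rank the set $A$ of vertices of $U$ that belong to the labels of more than $\theta$ vertices of $U$. Since $|A|\le\Lambda/\theta$, its cost is at most $\nu\Lambda/\theta=\Phi$.

Second, rank a set $R$ that contains each vertex of $U\setminus A$ independently with probability $\rho$. If $v\in R$ and $v\in C(s)$, then $I(s,v)\subseteq U\setminus A$. So $L(s)$ and $L(v)$ share a hub in $U\setminus A$, and the cost of $v$ is at most $\theta|L(v)|$. The expected cost of $R$ is at most $\rho\theta\Lambda=\Phi$.

Third, take a breadth-first search tree of $G[U]$, ignoring the lengths, and let $d(\cdot)$ denote depth in it. Let $Z$ be the union of two root paths whose removal leaves components of at most $2\nu/3$ vertices. Rank $Z\setminus(A\cup R)$ next.

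A vertex $v$ ranked in this step can belong to $C(s)$ only if a fixed shortest $s$–$v$ path lies in $U\setminus A$ and avoids $R$. Such a path has more than $|d(s)-d(v)|$ vertices, so this has probability at most $(1-\rho)^{|d(s)-d(v)|}$. The set $Z$ has at most two vertices of each depth. The expected cost of this step is thus at most
$$4\nu\sum_{j\ge0}(1-\rho)^j=4\nu/\rho=4\Phi.$$

Finally, recurse on the components of $G[U\setminus(A\cup R\cup Z)]$. Their parameters satisfy $\nu_j\le2\nu/3$, $\sum_j\nu_j\le\nu$ and $\sum_j\Lambda_j\le\Lambda$. By Hölder's inequality,
$$\sum_j(\nu_j\Lambda_j)^{2/3}\le(2\nu/3)^{1/3}\sum_j\nu_j^{1/3}\Lambda_j^{2/3}\le(2/3)^{1/3}\Phi\le\tfrac78\Phi.$$
The expected total cost is at most $6\Phi+48\cdot\frac78\Phi=48\Phi$. In the first call, $\Phi=n^{4/3}L_a^{2/3}$. □

**Theorem 4.** *Over weighted undirected planar graphs with at most $n$ vertices,*
$$\max_G \frac{M^H(G)}{M(G)}=\Theta(n^{1/4})\qquad\text{and}\qquad \max_G\frac{L_a^H(G)}{L_a(G)}=\Theta(n^{1/3}).$$

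*Proof.* The lower bounds follow from Theorems 1 and 2. By Lemma 8 and the separator bound, the first ratio is at most $\min\{M(G),\,O(\sqrt n)/M(G)\}=O(n^{1/4})$. By Theorem 3 and $L_a(G)\ge1$, the second is at most $48n^{1/3}$. □

Theorem 3 also has an algorithmic consequence. Apply it to the labeling of Cohen et al. [7], whose size is within $O(\log n)$ of the general optimum. This gives a randomized algorithm for the smallest hierarchical labeling of a planar graph with expected approximation ratio $O(n^{1/3}\log^{2/3}n)$. The separator bound alone gives $O(\sqrt n)$.

## 7 Conclusion

Planarity, bounded degree and unique shortest paths do not explain why hierarchical labels do well on road networks. Even with all three, the best ordering can square the label size, which is the largest possible loss for the maximum size in any graph.

Several questions remain open. Our two examples show that the bound $n^{1/3}L_a^{2/3}$ is tight for $L_a=\Theta(1)$ and for $L_a=\Theta(n^{1/4})$, where it meets the separator bound. We do not know whether it is tight in between. We have not determined the worst-case exponents in $n$ for unweighted planar graphs. Finally, our lengths are carefully chosen, and it is open whether a polynomial gap occurs in natural geometric networks, such as random line arrangements with Euclidean lengths.

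## References

1. I. Abraham, D. Delling, A. V. Goldberg, and R. F. Werneck. Hierarchical Hub Labelings for Shortest Paths. In *ESA*, 2012.
2. S. Alstrup and M. V. Jensen. Near-Optimal Distance Labeling for Unweighted Planar Graphs. arXiv:2612.41099.
3. H. Angelidakis, Y. Makarychev, and V. Oparin. Algorithmic and Hardness Results for the Hub Labeling Problem. In *SODA*, 2017.
4. M. Babenko, A. V. Goldberg, H. Kaplan, R. Savchenko, and M. Weller. On the Complexity of Hub Labeling. In *MFCS*, 2015. arXiv:1501.02492.
5. J. Blum and S. Storandt. Customizable Hub Labeling: Properties and Algorithms. arXiv:2208.08709, 2022.
6. J. Cauvi, R. Li, and S. Storandt. Exact and Approximate Hierarchical Hub Labeling. *J. Graph Algorithms Appl.*, 29(2):103–126, 2025.
7. E. Cohen, E. Halperin, H. Kaplan, and U. Zwick. Reachability and Distance Queries via 2-Hop Labels. *SIAM J. Comput.*, 32, 2003.
8. C. Gavoille, D. Peleg, S. Pérennes, and R. Raz. Distance Labeling in Graphs. *J. Algorithms*, 53:85–112, 2004.
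9. R. Geisberger, P. Sanders, D. Schultes, and C. Vetter. Exact Routing in Large Road Networks Using Contraction Hierarchies. *Transportation Science*, 2012.
10. A. V. Goldberg, I. Razenshteyn, and R. Savchenko. Separating Hierarchical and General Hub Labelings. In *MFCS*, 2013.
11. R. J. Lipton and R. E. Tarjan. A Separator Theorem for Planar Graphs. *SIAM J. Appl. Math.*, 36:177–189, 1979.
12. K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching Is as Easy as Matrix Inversion. *Combinatorica*, 7:105–113, 1987.
13. T. Rupp and S. Funke. A Lower Bound for the Query Phase of Contraction Hierarchies and Hub Labels and a Provably Optimal Instance-Based Schema. *Algorithms*, 14(6):164, 2021.
14. M. Thorup. Compact Oracles for Reachability and Approximate Distances in Planar Digraphs. *J. ACM*, 51:993–1024, 2004.
15. J. D. Ullman and M. Yannakakis. High-Probability Parallel Transitive-Closure Algorithms. *SIAM J. Comput.*, 20:100–125, 1991.
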